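\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}

\title{Decoding by Residues: A Short Proof for\\
Byzantine-Resilient Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exact gradient computation for generalized linear models on $m$ workers, fewer than half of which are Byzantine. Data, Song and Diggavi proved a trade-off between the number of faulty workers and the cost in storage, computation, communication and encoding. We give a short proof of their theorem that includes the decoder and its running time. The first $q$ workers hold uncoded data, and each worker $i>q$ holds the sum of their shares with weights $1/(i-j)$. The errors in the uncoded replies are then the residues of a rational function, which the master finds by a one-line recursion. The only algebraic fact we assume is that a nonzero polynomial has no more roots than its degree.

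The scheme is deterministic, and its bound on the master's time is better than the original one when few workers are faulty. It also gives the original guarantees for coordinate descent, stochastic gradient descent and streaming data.
\end{abstract}

\section{Introduction}
In many distributed learning systems, a master node updates a model using results that worker nodes compute from their shares of the data. Some workers may be slow. Others may be Byzantine \cite{LSP}, which means that they can collude and report whatever they like. One false report is enough to ruin a sum of local gradients.

Data, Song and Diggavi \cite{DSD} showed that, for generalized linear models, encoding the data lets the master recover the exact gradient at low cost. For instance, a third of the workers may be corrupt while storage and worker time grow only by a constant factor. Their proof builds an encoder from the null space of a Vandermonde matrix and establishes rank properties of its submatrices. It locates the corrupt workers by combining a lemma on random linear combinations \cite{ME} with a sparse recovery algorithm \cite{AT}, both quoted. Finally it applies pseudo-inverses to the remaining replies.

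\subsection{Our Contributions}
We replace that argument by one induction (Lemma~\ref{lem:interp}) and one count of roots (Lemma~\ref{lem:decode}). Everything else is a count of operations, and no result from coding theory is assumed. Three observations keep the proof short.

{\sf (i)} With the weights $1/(i-j)$, the encoder is explicit and already sparse enough. There is no basis to compute and no rank or distance property to prove.

{\sf (ii)} The unknown is then a rational function whose numerator and denominator have almost equal degree bounds. They can therefore exchange roles at each step of an interpolation. This gives quadratic time without a linear system, Euclidean division or degree counters.

{\sf (iii)} The interpolation cannot create a common zero at the index of an uncoded worker. Each error can thus be read off as a residue, with no gcd, polynomial division or second interpolation.

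The tools are classical: Cauchy matrices, the Welch--Berlekamp root count and Thiele's recursion. Our contribution is their arrangement into a short and complete proof. We do not claim a new code or a new decoding principle.

\subsection{Paper Organization}
Section~\ref{sec:setting} states the model and the theorems. Section~\ref{sec:related} credits earlier work and compares proofs. Section~\ref{sec:gd} contains the whole proof of the main theorem. Sections~\ref{sec:cd} and~\ref{sec:ext} deduce the other theorems of \cite{DSD}.

\subsection{Notation}
Vectors and matrices are in bold, $[n]=\{1,\dots,n\}$, and $[a:b]=\{a,\dots,b\}$. Polynomials are real and are stored as lists of coefficients; the zero polynomial has degree $-\infty$. Arithmetic on reals is exact and has unit cost, as in \cite{DSD}. So do tests for zero, which \cite{DSD} also needs in order to find the support of an error vector. We make no claim about floating-point stability.

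\section{Problem Setting and Our Results}\label{sec:setting}
The data matrix $\bX\in\R^{n\times d}$ has rows $\bx_1,\dots,\bx_n$, with labels $y_1,\dots,y_n$. For a differentiable loss $\ell$, the empirical risk and its gradient are
\begin{equation}\label{eq:grad}
f(\bw)=\frac1n\sum_{i=1}^n\ell(\langle\bx_i,\bw\rangle;y_i),
\qquad
\nabla f(\bw)=\frac1n\bX^Tf'(\bw),
\end{equation}
where $f'(\bw)\in\R^n$ has entries $\ell'(\langle\bx_i,\bw\rangle;y_i)$. Following \cite{DSD}, the master holds the labels and evaluates $\ell'$ at unit cost. It can thus pass from $\bX\bw$ to $f'(\bw)$ in time $O(n)$.

\subsection{Proximal Gradient Descent and Coordinate Descent}
A proximal gradient step depends on the data only through $\nabla f(\bw)$. A coordinate descent step on a set $\B\subseteq[d]$ changes only the coordinates in $\B$, by
\begin{equation}\label{eq:cd}
\bw_{\B}\leftarrow\bw_{\B}-\alpha\,(\bX^Tf'(\bw))_{\B},
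\end{equation}
where the step size $\alpha$ absorbs the factor $1/n$.

\subsection{Adversary Model}
In each round, at most $t$ of the $m$ workers send arbitrary replies, and at most $s$ others (the stragglers) send nothing. The adversary may know everything. The faulty set may change between rounds, provided that the stored data of the other workers is intact. Fix $\epsilon>0$ and put
\begin{equation}\label{eq:param}
k=\left\lfloor\frac{\epsilon}{1+\epsilon}\cdot\frac m2\right\rfloor,
\qquad q=m-2k,
\qquad\text{so that}\qquad
\frac{m}{1+\epsilon}\le q<\frac{m}{1+\epsilon}+2 .
\end{equation}
The master replaces missing or malformed replies by zeros. If $s+t\le k$, it then has $m$ replies, of which at most $k$ are wrong.

\subsection{Our Approach to Gradient Computation}
By \eqref{eq:grad}, a gradient takes two matrix-vector (MV) products, one with $\bX$ and one with $\bX^T$. We take this two-round reduction from \cite{Lee,DSD}. Each matrix is cut into blocks of $q$ rows, and each block is encoded and decoded on its own.

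\begin{thm}[Gradient Computation]\label{thm:gd}
Let $k,q$ be as in \eqref{eq:param}, with $s+t\le k$ and $n,d\ge q$. There is a deterministic scheme that gives the master the exact gradient at any $\bw\in\R^d$, at the following costs.
\begin{itemize}
\item The workers together store at most $2(1+\epsilon)nd+m(n+d)$ reals.
\item Per gradient, a worker spends time $O((1+\epsilon)nd/m)$, and the master spends time $O((1+\epsilon)(n+d)(k+1))$.
\item Per gradient, a worker sends at most $\lceil(1+\epsilon)n/m\rceil+\lceil(1+\epsilon)d/m\rceil$ reals, and the master broadcasts $n+d$ reals.
\item The one-time encoding takes time $O((k+1)nd)$.
\end{itemize}
\end{thm}

\begin{remark}[Comparison with the original statement]
Since $k+1\le m$ and $k\le\frac{\epsilon}{1+\epsilon}m$, this contains \cite[Theorem~1]{DSD}, including the threshold $\lfloor(m-1)/2\rfloor$ at $\epsilon=m-1$. The statement there suppresses the ceilings and the lower-order storage term, but both occur in its proof \cite[Section~4.5]{DSD}. That proof takes $n$ and $d$ much larger than $m$. Our weaker condition $n,d\ge q$ serves only to absorb ceilings into the $O(\cdot)$ terms.

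Our bound for the master is $O((1+\epsilon m)(n+d))$. It improves on the original $O((1+\epsilon)(n+d)m)$ when $\epsilon$ is small.
\end{remark}

\subsection{Our Approach to Coordinate Descent}
Cut $[d]$ into $\lceil d/q\rceil$ consecutive blocks of size $q$, the last possibly shorter. For a set $\U$ of block indices, let $\B(\U)\subseteq[d]$ be the union of those blocks. We compute only the parts of the two products that involve $\B(\U)$.

\begin{thm}[Coordinate Descent]\label{thm:cd}
With the hypotheses, storage and encoding of Theorem~\ref{thm:gd}, the step \eqref{eq:cd} on $\B(\U)$ can be carried out exactly for any $\U$ of size $\tau\ge1$. It updates $\tau q$ coordinates, or fewer if $\U$ includes a short last block. In each iteration:
\begin{itemize}
\item A worker spends time $O(n\tau)$, and the master spends time $O(((1+\epsilon)n+\tau m)(k+1))$.
\item A worker sends at most $\tau+\lceil(1+\epsilon)n/m\rceil$ reals, and the master broadcasts at most $\tau q+n$ reals.
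\end{itemize}
\end{thm}

This gives the guarantees of \cite[Theorem~2]{DSD}, where the block size $q$ is written as $m/(1+\epsilon)$. As in that paper, the counts exclude the announcement of $\U$ and one initial product $\bX\bw$.

\section{Related Work}\label{sec:related}
Robust aggregation rules such as \cite{Krum} only approximate the gradient. Gradient codes \cite{Draco,WHM} recover it exactly, but store each sample more than $t$ times. The work relevant to Theorem~\ref{thm:gd} concerns coded MV multiplication and its decoders.

\subsection{Matrix-Vector Multiplication}
Dutta, Cadambe and Grover \cite{ShortDot} split a matrix into blocks of rows and relate faulty workers to sparse recovery. In \cite{DSD}, a random linear combination is used to avoid decoding every block. This step can be dropped: there are about $(1+\epsilon)(n+d)/m$ blocks, so the master can afford time $O(m^2)$ on each.

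Lagrange coded computing \cite{LCC} makes the replies a Reed--Solomon codeword and calls a standard decoder. Cauchy-type encoders appear in the cross subspace alignment codes of Jia and Jafar \cite{JJ}. Recently Ali \cite{Ali} identified Berrut's rational encoding as a generalized Reed--Solomon code, and decoded it by solving a linear system.

\subsection{Decoding and Rational Interpolation}
An identity matrix stacked on a Cauchy matrix generates a generalized Reed--Solomon code; see Roth and Seroussi \cite{RS}. Subtracting a re-encoded word and fitting a rational function to what remains is the method of Welch and Berlekamp \cite{WB}; see also \cite{Blackburn,Barbier}. Our root count is a form of the usual argument for their decoder \cite{GS}. Writing errors as partial fractions goes back to Goppa \cite{Goppa}, and our residue formula is of the type found by Forney \cite{Forney}.

The recursion in Lemma~\ref{lem:interp} is Thiele's continued fraction \cite{Thiele} with denominators cleared. Reordering the points to avoid breakdown, and recursing on the linearized problem, are known in numerical analysis \cite{GH,VB}.

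\subsection{Comparison of Proofs}
The shortest earlier route to Theorem~\ref{thm:gd} that we know, with the original bound for the master, applies a systematic Lagrange code \cite{LCC} to each block and quotes a decoder. The quoted decoder contains the difficulty, so we compare with it written out.

The textbook Welch--Berlekamp decoder uses Gaussian elimination. Its cost $O(m^3)$ exceeds the budget by a factor of $m$. The simplest quadratic decoder we know is the Euclidean one in the form given by Gao \cite{Gao}. With it, the proof needs:
\begin{enumerate}
\item the Lagrange coefficients of the systematic encoder;
\item quadratic-time polynomial interpolation through all $m$ replies;
\item the extended Euclidean algorithm, with a stopping rule, a degree identity for its cofactors and a bound on its total cost;
\item a count of roots;
\item a long division, followed by evaluation.
\end{enumerate}
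Our proof keeps step 4 and has no step 1. It replaces steps 2 and 3 together by Lemma~\ref{lem:interp}, which is about as long as Newton's method for step 2 alone. It replaces step 5 by the formula \eqref{eq:output}.

\section{Our Solution to Gradient Computation}\label{sec:gd}

\subsection{Designing The Encoding Matrix}
Define $\bG\in\R^{m\times q}$ by
\begin{equation}\label{eq:G}
(\bG\bu)_i=u_i\quad(i\le q),
\qquad\qquad
(\bG\bu)_i=\sum_{j=1}^q\frac{u_j}{i-j}\quad(q<i\le m).
\end{equation}
Each column of $\bG$ has $2k+1$ nonzero entries.

\subsection{Fitting a Rational Function}
\begin{lem}\label{lem:interp}
Let $K$ be a set of $N\ge0$ reals, and let $a_i,b_i\in\R$ be given for $i\in K$. In time $O(N^2+1)$ we can compute polynomials $Q,P$ that have no common zero outside $K$ and satisfy
\[
\deg Q\le\frac N2,\qquad \deg P\le\frac{N-1}2,\qquad
a_iQ(i)=b_iP(i)\quad\text{for all }i\in K.
\]
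\end{lem}

\begin{proof}
If every $a_i$ is zero, and in particular if $N=0$, take $Q=1$ and $P=0$. Otherwise pick $h\in K$ with $a_h\ne0$ and put $c=b_h/a_h$. By induction, obtain $\tilde Q,\tilde P$ for the set $K\setminus\{h\}$ and the numbers
\[
\tilde a_i=b_i-ca_i,\qquad \tilde b_i=(i-h)a_i .
\]
Return
\[
Q=c\,\tilde Q+(z-h)\tilde P,\qquad P=\tilde Q .
\]
Then $b_iP(i)-a_iQ(i)=\tilde a_i\tilde Q(i)-\tilde b_i\tilde P(i)$. This is zero for $i\ne h$ by induction, and for $i=h$ because $\tilde a_h=\tilde b_h=0$. The degree bounds follow from $\deg\tilde Q\le(N-1)/2$ and $\deg\tilde P\le(N-2)/2$. A common zero of $Q,P$ other than $h$ is a common zero of $\tilde Q,\tilde P$, so it lies in $K$. There are at most $N$ recursive steps, each of cost $O(N)$.
\end{proof}

\subsection{Recovering One Block}
Given $\br\in\R^m$, the master does the following, with $K=[q+1:m]$.
\begin{enumerate}
\item For $i\in K$, compute $a_i=r_i-\sum_{j=1}^q r_j/(i-j)$.
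\item Obtain $Q,P$ from Lemma~\ref{lem:interp}, with these $a_i$ and with all $b_i=1$.
\item For $j\in[q]$, output
\begin{equation}\label{eq:output}
\hat u_j=
\begin{cases}
r_j & \text{if }Q(j)\ne0,\\
r_j+P(j)/Q'(j) & \text{if }Q(j)=0.
\end{cases}
\end{equation}
\end{enumerate}

\begin{lem}\label{lem:decode}
If $\br$ differs from $\bG\bu$ in at most $k$ entries, then \eqref{eq:output} is well defined and $\hat\bu=\bu$. The procedure takes time $O(m(k+1))$.
\end{lem}

\begin{proof}
Let $J=\{j\in[q]:r_j\ne u_j\}$ and $e=|J|$, and put
\[
R(z)=\sum_{j\in J}\frac{u_j-r_j}{z-j},\qquad D(z)=\prod_{j\in J}(z-j).
\]
At least $2k-(k-e)=k+e$ of the entries $r_i$ with $i\in K$ are correct. For each of these, \eqref{eq:G} gives $a_i=R(i)$, so $Q(i)R(i)=P(i)$. Now $\deg Q\le k$ and $\deg P<k$, and $DR$ is a polynomial of degree less than $e$. Hence the polynomial $D\,(QR-P)$ has degree less than $k+e$ and at least $k+e$ roots. It is therefore zero, and $QR=P$.

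Fix $j\in[q]$ and let $z\to j$, so that $(z-j)R(z)\to u_j-r_j$. If $Q(j)\ne0$, then $R=P/Q$ is bounded near $j$, and so $u_j=r_j$. If $Q(j)=0$, then
\[
P(j)=\lim_{z\to j}\ \frac{Q(z)}{z-j}\cdot(z-j)R(z)=Q'(j)\,(u_j-r_j).
\]
Here $P(j)\ne0$, because $Q$ and $P$ have no common zero outside $K$. Thus $Q'(j)\ne0$ and $\hat u_j=u_j$.

Step 1 costs $O(qk)$ and step 2 costs $O(k^2+1)$. Step 3 costs $O(q(k+1))$ by Horner's rule.
\end{proof}

\begin{remark}[An example]
For $m=5$ and $k=1$, the vector $\bu=(12,6,2)$ is encoded as $(12,6,2,9,6)$. Suppose that worker 2 reports $12$. Then $(a_4,a_5)=(-3,-2)$. Taking $h=4$ and then $h=5$ gives $Q=z-2$ and $P=-6$, so the master outputs $\hat u_2=12-6=6$.
\end{remark}

\subsection{Recovering The Matrix-Vector Product}
Let $\bA\in\R^{n_r\times n_c}$ with $n_r\ge q$, and let $p=\lceil n_r/q\rceil$, so that $pq\le2n_r$. Pad $\bA$ with zero rows and cut it into blocks $\bA_1,\dots,\bA_p$ of $q$ consecutive rows. Worker $i$ stores row $i$ of $\bG\bA_l$ for every $l\in[p]$, which is $pn_c$ reals. Each row of a block contributes to $2k+1$ stored rows, so encoding takes time $O((k+1)n_rn_c)$.

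\begin{lem}\label{lem:mv}
Let $\U\subseteq[p]$ and $\W\subseteq[n_c]$ be nonempty sets known to all nodes, and let the master hold $\bv\in\R^{n_c}$ with support in $\W$. The master can obtain $\bA_l\bv$ for all $l\in\U$ in one round. It broadcasts $|\W|$ reals and spends time $O(|\U|m(k+1))$. Each worker sends $|\U|$ reals and spends time $O(|\U||\W|)$.
\end{lem}

\begin{proof}
The master broadcasts $\bv_{\W}$, and worker $i$ returns $(\bG\bA_l\bv)_i$ for each $l\in\U$. For fixed $l$, the $m$ numbers received differ from $\bG(\bA_l\bv)$ in at most $k$ places. Apply Lemma~\ref{lem:decode} to them.
\end{proof}

\subsection{Resource Requirement Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Encode $\bX$ in $p_1=\lceil n/q\rceil$ blocks and $\bX^T$ in $p_2=\lceil d/q\rceil$ blocks. This takes time $O((k+1)nd)$. Apply Lemma~\ref{lem:mv}, with all blocks and all columns, first to $\bX$ and $\bw$, and then to $\bX^T$ and $f'(\bw)$. By \eqref{eq:grad}, this yields the gradient.

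By \eqref{eq:param}, $p_1\le\lceil(1+\epsilon)n/m\rceil$ and $p_2\le\lceil(1+\epsilon)d/m\rceil$. The total storage is therefore
\[
m(p_1d+p_2n)\le2(1+\epsilon)nd+m(n+d).
\]
Each worker sends $p_1+p_2$ reals, and the master broadcasts $d+n$. A worker spends time $O(p_1d+p_2n)$, and the master spends time $O((p_1+p_2)m(k+1))$. Since $n,d\ge q$, we have $p_1\le2(1+\epsilon)n/m$ and $p_2\le2(1+\epsilon)d/m$, which gives the stated times.
\end{proof}

\section{Our Solution to Coordinate Descent}\label{sec:cd}
\begin{proof}[Proof of Theorem~\ref{thm:cd}]
Keep the same encoded data. The master maintains $\bw$ and $\bX\bw$, and an iteration has two rounds.
\begin{enumerate}
\item The master computes $f'(\bw)$ and applies Lemma~\ref{lem:mv} to $\bX^T$ and $f'(\bw)$, with the blocks in $\U$ and all $n$ columns. It obtains $(\bX^Tf'(\bw))_{\B(\U)}$ and performs \eqref{eq:cd}. Let $\boldsymbol\delta$ be the change in $\bw$.
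\item The master applies Lemma~\ref{lem:mv} to $\bX$ and $\boldsymbol\delta$, with all $p_1$ blocks and $\W=\B(\U)$. It adds $\bX\boldsymbol\delta$ to its stored product.
\end{enumerate}
We have $|\B(\U)|\le\tau q$ and $p_1q\le2n$. Each worker thus sends $\tau+p_1$ reals and spends time $O(\tau n+p_1\tau q)=O(n\tau)$. The master broadcasts at most $n+\tau q$ reals and spends time $O((\tau+p_1)m(k+1))$. The bounds on $p_1$ above finish the proof.
\end{proof}

\begin{remark}[Encoded parameters]
In \cite{DSD}, worker $i$ also holds an encoded parameter vector $\bv_i$ and updates $\tau$ of its coordinates. We do not need this vector, but it can be kept at cost $O(\tau)$ per iteration. Let $\bv_i$ be worker $i$'s share of the encoding of $\bw$, viewed as a $d\times1$ matrix. By linearity, it stays correct if the worker subtracts $\alpha$ times its first-round reply from the coordinates in $\U$. The orthonormal encoder of \cite[Section~5.1]{DSD} is not required.
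\end{remark}

\section{Extensions}\label{sec:ext}
Theorems 3 and 4 of \cite{DSD} follow from the same scheme.

\subsection{Stochastic Gradient Descent}
Encode only $\bX^T$, which takes at most $(1+\epsilon)nd+mn$ reals. To fetch the sample $\bx_j$, apply Lemma~\ref{lem:mv} with $\bv$ equal to the $j$th unit vector. The master need only broadcast $j$, using $\lceil\log_2n\rceil$ bits. Each worker sends $p_2\le\lceil(1+\epsilon)d/m\rceil$ reals in time $O(p_2)$. The master recovers $\bx_j$ in time $O((1+\epsilon)d(k+1))$ and computes the stochastic gradient itself.

\subsection{Encoding in The Streaming Data Model}
Suppose a new sample becomes row $j$ of a block of $\bX$. Worker $j$ stores it, and each worker $i>q$ adds $1/(i-j)$ times the sample to its row for that block. This costs $O((k+1)d)$, as does encoding the new column of $\bX^T$. Opening a block of zeros costs $O(md)$ once every $q$ samples, and $m/q\le2k+1$. Online encoding therefore produces the same stored data as offline encoding, in the same total time $O((k+1)nd)$.

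\begin{thebibliography}{99}
\small
\bibitem{AT} M. Ak\c{c}akaya and V. Tarokh. A frame construction and a universal distortion bound for sparse representations. \emph{IEEE Trans. Signal Process.} 56, 2008.
\bibitem{Ali} R. E. Ali. ReSyst: Model-agnostic systematic coded inference with generalized Reed--Solomon decoding. arXiv:2612.37644.
\bibitem{Barbier} M. Barbier. Re-encoding reformulation and application to Welch--Berlekamp algorithm. arXiv:1212.5554.
\bibitem{Blackburn} S. R. Blackburn. Fast rational interpolation, Reed--Solomon decoding, and the linear complexity profiles of sequences. \emph{IEEE Trans. Inf. Theory} 43, 1997.
\bibitem{Krum} P. Blanchard, E. M. El Mhamdi, R. Guerraoui and J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. \emph{NIPS}, 2017.
\bibitem{Draco} L. Chen, H. Wang, Z. Charles and D. Papailiopoulos. DRACO: Byzantine-resilient distributed training via redundant gradients. \emph{ICML}, 2018.
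\bibitem{DSD} D. Data, L. Song and S. Diggavi. Data encoding for Byzantine-resilient distributed optimization. arXiv:1907.02664.
\bibitem{ShortDot} S. Dutta, V. Cadambe and P. Grover. ``Short-Dot'': Computing large linear transforms distributedly using coded short dot products. \emph{IEEE Trans. Inf. Theory} 65, 2019.
\bibitem{Forney} G. D. Forney. On decoding BCH codes. \emph{IEEE Trans. Inf. Theory} 11, 1965.
\bibitem{Gao} S. Gao. A new algorithm for decoding Reed--Solomon codes. In \emph{Communications, Information and Network Security}, Kluwer, 2003.
\bibitem{GS} P. Gemmell and M. Sudan. Highly resilient correctors for polynomials. \emph{Inform. Process. Lett.} 43, 1992.
\bibitem{Goppa} V. D. Goppa. A new class of linear correcting codes. \emph{Probl. Peredachi Inf.} 6(3), 1970.
\bibitem{GH} P. R. Graves-Morris and T. R. Hopkins. Reliable rational interpolation. \emph{Numer. Math.} 36, 1981.
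\bibitem{JJ} Z. Jia and S. A. Jafar. Cross subspace alignment codes for coded distributed batch computation. arXiv:1909.13873.
\bibitem{LSP} L. Lamport, R. Shostak and M. Pease. The Byzantine generals problem. \emph{ACM Trans. Program. Lang. Syst.} 4, 1982.
\bibitem{Lee} K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos and K. Ramchandran. Speeding up distributed machine learning using codes. \emph{IEEE Trans. Inf. Theory} 64, 2018.
\bibitem{ME} M. Mishali and Y. C. Eldar. Reduce and boost: Recovering arbitrary sets of jointly sparse vectors. \emph{IEEE Trans. Signal Process.} 56, 2008.
\bibitem{RS} R. M. Roth and G. Seroussi. On generator matrices of MDS codes. \emph{IEEE Trans. Inf. Theory} 31, 1985.
\bibitem{Thiele} T. N. Thiele. \emph{Interpolationsrechnung}. Teubner, 1909.
\bibitem{VB} M. Van Barel and A. Bultheel. A new approach to the rational interpolation problem. \emph{J. Comput. Appl. Math.} 32, 1990.
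\bibitem{WB} L. R. Welch and E. R. Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.
\bibitem{WHM} A. W\"ullner, C. Hofmeister and L. Massny. A unifying perspective on Byzantine-resilient gradient coding. arXiv:2612.48108.
\bibitem{LCC} Q. Yu, S. Li, N. Raviv, S. M. Mousavi Kalan, M. Soltanolkotabi and S. Avestimehr. Lagrange coded computing: Optimal design for resiliency, security and privacy. \emph{AISTATS}, 2019. arXiv:1806.00939.
\end{thebibliography}
\end{document}
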